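\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rU}{\mathrm{U}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\title{Sparsification of Local Measurements with Many Parties}
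\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To sparsify a quantum measurement (POVM) is to replace it by one with few outcomes and nearly the same distinguishability norm. Aubrun and Lancien sparsified product measurements factor by factor, with a loss that is superexponential in the number $k$ of parties. We show that this loss is avoided when each party may use the outcomes of the preceding ones.

For every POVM $\rM$ whose elements span a space of dimension $n$, the power $\rM^{\otimes k}$ is approximated by such a one-way protocol with $O(n^k)$ outcomes, the constant depending on $\rM$ and on the error. This order is optimal even among global measurements. In contrast, any mixture of product POVMs needs exponentially more outcomes, unless $\rM$ has only $n$ non-proportional elements to begin with.

For arbitrary factors of total dimension $d$ we obtain $O(k^4d^2/\e^2)$ outcomes at relative error $\e$. For the local uniform POVM we obtain $O_\e(d^2)$, whatever the number and the sizes of the parties. The case $k=1$ shows that every POVM can be sparsified into a true POVM, answering a question of Aubrun and Lancien. The upper bounds are existence results. They rest on a version, with linear constraints, of the theorem of Reis and Rothvoss on approximation by zonotopes.
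\end{abstract}

\maketitle

\section*{Introduction}

By Carath\'eodory's theorem, a finite sum of vectors in $\R^\ell$ can be rewritten as a positive combination of at most $\ell$ of them. There is an approximate counterpart for Minkowski sums of segments in $\R^n$. Talagrand \cite{Talagrand} showed that $O(n\log n/\e^2)$ of the segments, suitably rescaled, reproduce the sum with relative error $\e$, and Reis and Rothvoss \cite{RR} have recently removed the logarithm.

Aubrun and Lancien \cite{AL} brought this question into quantum information theory. The performance of a POVM in discriminating two states is described by a norm \cite{MWW}, which is the support function of a sum of segments, one for each outcome. They deduced that the uniform POVM on $\C^d$ can be approximated with $O_\e(d^2)$ outcomes, and that local POVMs can be approximated locally. They also pointed out two limitations. For a general POVM, the approximating operators need not sum to the identity. Moreover, their multipartite theorem is useful only for a few large subsystems: with $k$ parties, total dimension $d$ and total error $\e$, it gives $(Ck^2\e^{-2}\log(k/\e))^kd^2$ outcomes. It thus leaves aside the familiar situation in which many qubits are measured one at a time.

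We remove both limitations. The main finding is that the cost of locality depends on whether the parties communicate. If each party chooses its measurement after learning the earlier outcomes, then every tensor power $\rM^{\otimes k}$ can be sparsified as well as by a global measurement, up to a factor depending only on $\rM$ and $\e$ (Theorem \ref{th:power}). If the parties only share randomness, an exponential loss is unavoidable whenever there is anything to sparsify (Theorem \ref{th:lower}). Table \ref{table} compares the resulting bounds. Theorems \ref{th:product} and \ref{th:uniform} give estimates with universal constants, for arbitrary factors and for uniform factors respectively.

Section \ref{sec:def} fixes the framework. Section \ref{sec:constraints} states a common extension of the theorems of Carath\'eodory and of Reis and Rothvoss, and applies it to a single POVM. The multipartite results are stated and discussed in Section \ref{sec:local}. The proofs occupy Sections \ref{sec:proof-zonotope} to \ref{sec:proof-lower}.

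\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Approximating POVM & Outcomes needed & Outcomes sufficient\\
\hline
Product & $s^{k-O(1)}$ (superexponential if $s=\infty$) & $s^k$\\
Mixture of products & $\Omega(\gamma^k)$ for some $\gamma>n$ & $O(n^{2k})$\\
One-way protocol & $n^k$ & $O(n^k)$\\
Arbitrary & $n^k$ & $O(n^k)$\\
\hline
\end{tabular}
\medskip
\caption{Sparsifying $\rM^{\otimes k}$ for fixed $\rM$ and fixed error. Here $\rM$ has $s$ non-proportional elements, which span a space of dimension $n<s$.}
\label{table}
\end{table}

\subsection*{Notation}

We write $[\pm u]$ for the segment with endpoints $\pm u$. A zonotope is a finite Minkowski sum of such segments, and a zonoid is a limit of zonotopes. The support function of a convex set $K$ is $h_K$. The Hilbert--Schmidt norm is $\|\cdot\|_2$, and $\one=(1,\dots,1)$. The letters $C,c$ stand for positive universal constants, whose values may vary. A subscript, as in $C_\rM$, indicates a dependence. Logarithms are natural.

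\section{POVMs, zonoids and local protocols}\label{sec:def}

\subsection{Distinguishability norms}

A discrete POVM on $\C^q$ is a finite family $\rM=(M_a)$ of positive operators with sum $\Id$. Its distinguishability norm (in general a seminorm) is defined on Hermitian operators by $\|\Delta\|_\rM=\sum_a|\tr(\Delta M_a)|$. It is the support function of $K_\rM=\sum_a[\pm M_a]$. For any POVM, discrete or not, there is a unique probability measure $\mu_\rM$ on the set of states, with barycenter $\Id/q$, such that
\[
h_{K_\rM}(\Delta)=\|\Delta\|_\rM=q\int|\tr(\Delta\rho)|\,\mathrm d\mu_\rM(\rho),
\]
and every such measure occurs \cite[Proposition 2.1]{AL}. The uniform POVM $\rU_q$ corresponds to the invariant measure on pure states.

Let $V_\rM$ be the real linear span of $\supp\mu_\rM$, which is also the span of $K_\rM$, and put
\[
n(\rM)=\dim V_\rM\leq q^2,\qquad s(\rM)=\card\supp\mu_\rM\in\{1,2,\dots,\infty\}.
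\]
Thus $s(\rM)$ is the number of outcomes once proportional elements have been merged.

Two convex sets $K,L$ are \emph{$\e$-close} if $e^{-\e}K\subset L\subset e^{\e}K$. Two POVMs are $\e$-close if their zonoids are. This means that their biases agree within a factor $e^{\e}$ on every pair of states. A POVM that is $\e$-close to $\rM$ spans $V_\rM$, and so has at least $n(\rM)$ outcomes. The \emph{mixture} of finitely many POVMs $\rQ_y=(Q_{y,a})_a$ with probabilities $p_y>0$ is $(p_yQ_{y,a})_{y,a}$. Its zonoid is $\sum_y p_yK_{\rQ_y}$.

We use three facts.
\begin{enumerate}
\item[(F1)] For every $\e>0$, a POVM $\rM$ is $\e$-close to a discrete POVM whose measure is supported in $\supp\mu_\rM$. This is \cite[Corollary 2.2]{AL}, since $K_\rM$ is a neighbourhood of $0$ in $V_\rM$.
\item[(F2)] The rule $[\pm u]\otimes[\pm v]=[\pm u\otimes v]$ extends to a product of zonoids which is additive and increasing in each argument, and $K_{\rM\otimes\rM'}=K_\rM\otimes K_{\rM'}$ \cite[Section 3]{AL}. In particular, errors add under tensor products.
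\item[(F3)] For a finite set $F$ of states, let $\mathcal P(F)$ be the polytope of probability measures on $F$ with barycenter $\Id/q$. Its vertices have linearly independent supports. Hence a discrete POVM has the same measure as a mixture of POVMs with linearly independent elements.
\end{enumerate}

\subsection{Three kinds of local measurements}

Consider $k$ parties holding $\C^{d_1},\dots,\C^{d_k}$. Acting independently, they implement a \emph{product} POVM $\rM_1\otimes\cdots\otimes\rM_k$. With shared randomness, they implement a \emph{mixture of products}, which we always take to be a finite mixture of discrete product POVMs.

In a \emph{one-way protocol}, party $j$ receives the list $x=(a_1,\dots,a_{j-1})$ of earlier outcomes, performs a discrete POVM $(A^x_a)_a$ on its own system, and passes on $(x,a)$. The resulting POVM has the elements
\[
A_{a_1}\otimes A^{a_1}_{a_2}\otimes\cdots\otimes A^{a_1\dots a_{k-1}}_{a_k}.
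\]
The lists for which this operator is nonzero are the \emph{transcripts}. Any coin tossed by a party is part of its outcome. Our upper bounds count all transcripts, whereas the lower bounds of Theorem \ref{th:lower} hold for the smaller quantity $s(\cdot)$.

\section{Sparsifying under linear constraints}\label{sec:constraints}

\begin{theorem}\label{th:zonotope}
Let $Z_1,\dots,Z_m$ be zonotopes in a space of dimension $n\geq1$, let $L:\R^m\to\R^\ell$ be linear, and let $0<\e\leq1$. There is $w\in[0,\infty)^m$ such that $Lw=L\one$, the zonotope $\sum w_iZ_i$ is $\e$-close to $\sum Z_i$, and
\[
\sqrt{\card\supp w}\leq\sqrt\ell+C\,\frac{\sqrt n}{\e}.
\]
\end{theorem}

For segments and $\ell=0$ this is the theorem of Reis and Rothvoss \cite{RR}. The proof uses their idea of exploiting the convexity, in each weight separately, of the volume of a Minkowski difference. Imposing linear constraints on a partial colouring is also a known device, used for instance for degree-preserving graph sparsifiers \cite{LWZ}. What we need here is the coefficient $1$ in front of $\sqrt\ell$. We shall apply the theorem once for each party, with $\ell$ almost equal to the number of outcomes, and any larger coefficient would cause a loss exponential in $k$.

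\begin{corollary}\label{cor:single}
For $0<\e\leq1$, every POVM on $\C^d$ is $\e$-close to a POVM with at most $Cd^2/\e^2$ outcomes.
\end{corollary}

\begin{proof}
By (F1) we may start from a discrete POVM $(M_a)$. Apply Theorem \ref{th:zonotope} to the segments $[\pm M_a]$, with $Lw=\sum w_aM_a$.
\end{proof}

Theorem 4.4 of \cite{AL} gives $O(d^2\log d/\e^2)$ operators whose sum is only bounded by $\Id$, and the question whether the sum can equal $\Id$ is raised there.

\section{Sparsifying local POVMs}\label{sec:local}

\subsection{With one-way communication}

\begin{theorem}\label{th:product}
Let $\rM_j$ be any POVM on $\C^{d_j}$ for $1\leq j\leq k$, let $d=d_1\cdots d_k$, and let $0<\e\leq1$. Then $\rM_1\otimes\cdots\otimes\rM_k$ is $\e$-close to a one-way protocol with at most
\[
C\e^{-2}k^4\,n(\rM_1)\cdots n(\rM_k)\leq C\e^{-2}k^4d^2
\]
transcripts. Every operator used by party $j$ is a multiple of a state in $\supp\mu_{\rM_j}$.
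\end{theorem}

Under this condition on the operators, some dependence on $k$ is necessary.

\begin{proposition}\label{prop:linear}
There is a six-outcome POVM $\rM$ on $\C^2$ such that any one-way protocol which is $1$-close to $\rM^{\otimes k}$, and in which the parties use only multiples of the elements of $\rM$, has at least $ck4^k$ transcripts.
\end{proposition}

Nevertheless, for tensor powers the dependence on $k$ disappears once the protocol may stop early, the remaining parties performing the trivial POVM $(\Id)$.

\begin{theorem}\label{th:power}
Let $\rM$ be any POVM on $\C^q$ and $n=n(\rM)$. For all $k\geq1$ and $0<\e\leq1$, the POVM $\rM^{\otimes k}$ is $\e$-close to a one-way protocol with at most $(2/\e)^{C_\rM}\,n^k$ transcripts.
\end{theorem}

For the local uniform POVM, which is the subject of \cite[Theorem 5.3]{AL}, the constant can be made independent of the local dimensions as well.

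\begin{theorem}\label{th:uniform}
For all $k$, all $d_1,\dots,d_k\geq2$ and $0<\e\leq1$, the POVM $\rU_{d_1}\otimes\cdots\otimes\rU_{d_k}$ is $\e$-close to a one-way protocol with at most $C\e^{-4}\log(2/\e)\,d^2$ transcripts, where $d=d_1\cdots d_k$. Each party draws an orthonormal basis from a distribution depending on the earlier outcomes, and measures in that basis.
\end{theorem}

No POVM with fewer than $d^2$ outcomes can achieve this. The same proof applies to the measurement of $k$ qubits in independent random Pauli bases, and gives a protocol with $C4^k/\e^2$ transcripts using only Pauli bases. A mixture of products of Pauli bases must use all $6^k$ outcomes, since each of the $3^k$ Pauli operators of full weight is detected by one such basis only.

\subsection{Without communication}

If $s(\rM)=n(\rM)$, then $\rM^{\otimes k}$ already has the least possible number of outcomes. In every other case, mixtures of products cannot reach the bound of Theorem \ref{th:power}.

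\begin{theorem}\label{th:lower}
Let $\rM$ be a POVM on $\C^q$ with $s(\rM)>n=n(\rM)$. Let $\rP$ be $\e$-close to $\rM^{\otimes k}$, where $\e>0$ is arbitrary.
\begin{enumerate}
\item[(i)] If $\rP$ is a product POVM, then $s(\rP)\geq s_0^{\,k-C_{\rM,s_0}\e}$ for every positive integer $s_0\leq s(\rM)$.
\item[(ii)] If $\rP$ is a mixture of products, then $s(\rP)\geq c_\rM\,e^{-5\e}\,\gamma^k$, where $\gamma>n$ depends only on $\rM$.
\end{enumerate}
\end{theorem}

The factors of $\rP$ are arbitrary here, and the exponential gap in (ii) persists for distortions as large as $e^{o(k)}$. We do not allow non-proportional outcomes of $\rP$ to be merged. Some such restriction is needed: any diagonal POVM can be simulated by measuring every party in the computational basis and processing the results classically.

Shared randomness does reduce the cost to an exponential. By (F1)--(F3), $\rM^{\otimes k}$ is arbitrarily close to a mixture of products with at most $n^k$ outcomes each. Apply Theorem \ref{th:zonotope} to their weighted zonotopes, with the single constraint that the probabilities sum to $1$. For $\e\leq1$ this retains $Cn^k/\e^2$ of them, and gives the second upper bound in Table \ref{table}. For the uniform POVM, the three kinds of local measurements therefore have three different growth rates. An advantage of adaptive local measurements for a different figure of merit, the sample complexity of estimation, appears in \cite{GQZGW}.

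We have not determined the exact growth rate for mixtures of products. Nor do we know whether one-way protocols achieve $O_\e(d^2)$ uniformly over all choices of the factors. Our proofs give no efficient way of finding the protocols.

\section{Proof of Theorem \ref{th:zonotope}}\label{sec:proof-zonotope}

If all the $Z_i$ are $\{0\}$, the statement is Carath\'eodory's theorem. Otherwise, passing to the span and rescaling, we assume that $Z=\sum Z_i$ has volume $1$ in $\R^n$. For $\xi\in\R^m$ put $h_\xi=\sum\xi_ih_{Z_i}$, so that $h_\one$ is a norm, and let
\[
\osc(\xi)=\max_{x\neq0}\frac{h_\xi(x)}{h_\one(x)}-\min_{x\neq0}\frac{h_\xi(x)}{h_\one(x)}.
\]
We consider the compact convex set, possibly empty,
\[
W(\xi)=\{z\in\R^n:\langle z,x\rangle\leq h_\xi(x)\text{ for all }x\},
\]
and its volume $v(\xi)$.

\begin{lemma}\label{lem:volume}
The function $v$ is log-concave. It is nondecreasing and convex in each variable.
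\end{lemma}

\begin{proof}
The set $\{(z,\xi):z\in W(\xi)\}$ is convex, so $v$ is log-concave by the Brunn--Minkowski inequality. Monotonicity is clear.

For a compact convex set $K$ and a zonotope $B$, let $K\ominus B=\{z:z+B\subset K\}$ and $\delta_B(K)=\vol K-\vol(K\ominus B)$. We claim that $\delta_B(K)$ increases with $K$. If $B$ is a segment of length $l$, then $\delta_B(K)$ is the integral, over the lines parallel to $B$, of the minimum of $l$ and the length of the chord of $K$. The general case follows from
\[
\delta_{B+B'}(K)=\delta_B(K)+\delta_{B'}(K\ominus B).
\]
Let $\mathbf e_i$ be a coordinate vector and $t\geq0$. Since $W(\xi-t\mathbf e_i)=W(\xi)\ominus tZ_i$, the increment $v(\xi)-v(\xi-t\mathbf e_i)$ is nondecreasing in $\xi_i$. Thus $v$ is midpoint convex and monotone in $\xi_i$, hence convex.
\end{proof}

We turn $v$ into a smooth upper bound for the oscillation. Such regularizations are a standard tool in discrepancy theory; see \cite{PV,LWZ}.

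\begin{lemma}\label{lem:potential}
For every $A>0$ there is a smooth convex function $\Phi$ on $\R^m$ such that $\Phi(0)=0$ and, for all $\xi$,
\[
\sum_{i=1}^m\sqrt{\partial_i^2\Phi(\xi)}\leq2A,\qquad\osc(\xi)\leq\frac{2\Phi(\xi)+14n}{A}.
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi_0(\xi)=\int_\R e^{-At}\,v(\xi+t\one)\,\mathrm dt.
\]
Let $\alpha$ and $\beta$ be the minimum and maximum of $h_\xi/h_\one$, and let $u=\beta-\alpha$. Since $h_\xi$ is even, $W(\xi+t\one)$ is empty for $t<-\alpha$. For $t\geq-\alpha$ it lies between $(t+\alpha)Z$ and $(t+\beta)Z$. So $\Psi_0$ is finite and positive, $\Psi_0(0)=n!/A^{n+1}$, and
\[
\frac{\Psi_0(\xi)}{\Psi_0(0)}\leq\frac{e^{A\alpha}}{\Psi_0(0)}\int_0^\infty e^{-At}(t+u)^n\,\mathrm dt
=e^{A\alpha}\sum_{j=0}^n\frac{(Au)^j}{j!}\leq e^{A\alpha}\,4^ne^{Au/4}.
\]
The same bound holds for $-\xi$, with $-\beta$ in place of $\alpha$. Hence
\begin{equation}\label{eq:two-sided}
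\Psi_0(\xi)\Psi_0(-\xi)\leq16^ne^{-Au/2}\,\Psi_0(0)^2.
\end{equation}

By Lemma \ref{lem:volume} and Pr\'ekopa's theorem on marginals \cite{Prekopa}, $\Psi_0$ is log-concave, and it is nondecreasing and convex in each variable. Also $\Psi_0(\xi+t\one)=e^{At}\Psi_0(\xi)$. Let $\Psi$ be the convolution of $\Psi_0$ with a smooth log-concave probability density supported in $[-1/A,1/A]^m$. It has all these properties, and $e^{-1}\Psi_0\leq\Psi\leq e\Psi_0$. For the smooth concave function $\varphi=\log\Psi$ they give
\[
\partial_i\varphi\geq0,\qquad\sum_i\partial_i\varphi=A,\qquad
\partial_i^2\varphi=\frac{\partial_i^2\Psi}{\Psi}-(\partial_i\varphi)^2\geq-(\partial_i\varphi)^2.
\]
Put $\Phi(\xi)=2\varphi(0)-\varphi(\xi)-\varphi(-\xi)$. Then $\sqrt{\partial_i^2\Phi(\xi)}\leq(\partial_i\varphi)(\xi)+(\partial_i\varphi)(-\xi)$, which proves the first estimate. By \eqref{eq:two-sided}, $\Phi(\xi)\geq Au/2-n\log16-4\geq Au/2-7n$, which proves the second.
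\end{proof}

\begin{lemma}\label{lem:colouring}
Let $H\subset\R^m$ be a subspace of dimension at least $r>0$. There is $\xi\in H\cap[-1,1]^m$ with at least $r/4$ coordinates equal to $-1$ and $\osc(\xi)\leq60\sqrt{mn}/r$.
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma \ref{lem:potential} and put $\lambda=32A^2/r^2$. Let $\xi$ maximize $\lambda\sum\xi_i^2-\Phi(\xi)$ on $H\cap[-1,1]^m$.

Suppose that fewer than $r/2$ coordinates of $\xi$ equal $\pm1$. Fewer than $r/4$ indices satisfy $\sqrt{\partial_i^2\Phi(\xi)}>8A/r$. So the vectors of $H$ which vanish on both of these sets of indices form a subspace $H'$ of dimension greater than $r/4$. The Hessian of $\Phi$ at $\xi$ is positive semidefinite, so its trace on $H'$ is at most the sum of its remaining diagonal entries, which is at most $(8A/r)\cdot2A$. Along some unit vector of $H'$, the second derivative of $\Phi$ is therefore less than $64A^2/r^2=2\lambda$. We may move from $\xi$ in both directions along that vector, and this contradicts maximality.

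Comparison with the point $0$ gives $\Phi(\xi)\leq\lambda m$, so $\osc(\xi)\leq64Am/r^2+14n/A$. For the best $A$ this is at most $60\sqrt{mn}/r$. One of $\pm\xi$ has the required properties.
\end{proof}

We now prove the theorem. Fix $x_0\neq0$ and append to $L$ the functional $w\mapsto h_w(x_0)$, so that there are $\ell'=\ell+1$ constraints. Put $R=900\sqrt n/\e$, define $r_0$ by $\sqrt{\ell'+r_0}=\sqrt{\ell'}+R$, and let
\[
\delta(r)=\frac{60\sqrt{n(\ell'+r)}}{r}.
\]
Since $r_0\geq R\sqrt{\ell'+r_0}$, we have $\delta(r_0)\leq\e/15$. Also $\delta(r)\leq\delta(r_0)\sqrt{r_0/r}$ for $r\geq r_0$.

Start from $w=\one$. As long as $r=\card\supp w-\ell'$ exceeds $r_0$, apply Lemma \ref{lem:colouring} to the zonotopes $w_iZ_i$ with $w_i>0$ and to the subspace $\{\xi:L((w_i\xi_i)_i)=0\}$. Then replace $w_i$ by $w_i(1+\xi_i)$. This preserves the constraints and replaces $r$ by at most $3r/4$. The relative change of $h_w$ vanishes at $x_0$, so its absolute value is everywhere at most $\delta(r)$. The new zonotope is thus $2\delta(r)$-close to the old one. Summing backwards from the last step, the total error is at most
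\[
2\delta(r_0)\sum_{i\geq0}(3/4)^{i/2}\leq15\,\delta(r_0)\leq\e.
\]
At the end $\sqrt{\card\supp w}\leq\sqrt{\ell+1}+R$, as required. \qed

\section{Proof of Theorems \ref{th:product} and \ref{th:uniform}}\label{sec:proof-upper}

In both proofs the protocol is extended by one party at a time. We start from the empty protocol, which has one transcript.

\begin{proof}[Proof of Theorem \ref{th:product}]
Put $\eta=\e/(2k)$, $n_j=n(\rM_j)$ and $D_j=n_1\cdots n_j$. By (F1), at the price of an error $\eta$ in each factor, we may assume that $\rM_j=(M_{j,a})_a$ is discrete.

Suppose that a protocol $\rP_{j-1}=(P_x)$ with $N_{j-1}$ transcripts has been built for the first $j-1$ parties, with elements in $V_{\rM_1}\otimes\cdots\otimes V_{\rM_{j-1}}$. The segments $[\pm P_x\otimes M_{j,a}]$ lie in a space of dimension $D_j$. Apply Theorem \ref{th:zonotope} to them, with error $\eta$ and the constraints
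\[
\sum_aw_{x,a}M_{j,a}=\Id\quad\text{for every }x.
\]
These are $n_jN_{j-1}$ real equations, and they hold for $w=\one$. On receiving $x$, party $j$ performs the POVM $(w_{x,a}M_{j,a})_a$. The new protocol $\rP_j$ is $\eta$-close to $\rP_{j-1}\otimes\rM_j$, and
\[
\sqrt{N_j/D_j}\leq\sqrt{N_{j-1}/D_{j-1}}+C/\eta.
\]
Hence $N_k\leq(1+Ck/\eta)^2D_k$. By (F2), the total error is at most $2k\eta=\e$.
\end{proof}

To remove the dependence on $k$, we need a step which makes the ratio $N_j/D_j$ contract.

\begin{lemma}\label{lem:mixture}
Let $\rP$ be a one-way protocol with $N$ transcripts and elements in a space of dimension $D$. Let $\rQ$ be a mixture, with probabilities $p_y$, of $Y$ one-way protocols $\rQ_y$ on further parties, all with elements in a space of dimension $D'$. Suppose that $\rQ_y$ has $a_y\leq a$ transcripts, and put $\bar a=\sum p_ya_y$. Then, for $0<\eta\leq1$, the POVM $\rP\otimes\rQ$ is $\eta$-close to a one-way protocol with at most
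\[
\Big(\bar a+\frac a4\Big)N+\frac{C\,a\,D\min(D',Y)}{\eta^2}
\]
transcripts. This protocol runs $\rP$, draws $y$ from a distribution depending on the transcript, and runs $\rQ_y$.
\end{lemma}

\begin{proof}
Write $\rP=(P_x)$. We look for weights $w_{x,y}\geq0$ subject to the $N+1$ constraints
\[
\sum_yp_yw_{x,y}=1\quad\text{for every }x,\qquad\sum_{x,y}p_yw_{x,y}a_y=\bar aN.
\]
The index $y$ will be drawn with probability $p_yw_{x,y}$. If $D'\leq Y$, apply Theorem \ref{th:zonotope} to the zonotopes $p_y[\pm P_x]\otimes K_{\rQ_y}$. If $Y<D'$, apply it instead to the segments $[\pm P_x\otimes\mathbf e_y]$, where $(\mathbf e_y)$ is a basis of $\R^Y$. In the second case, projecting shows that $\sum_xw_{x,y}[\pm P_x]$ is $\eta$-close to $K_\rP$ for each $y$; we then multiply by $p_yK_{\rQ_y}$ using (F2), and sum over $y$. In both cases the protocol is $\eta$-close to $\rP\otimes\rQ$, and
\[
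\card\supp w\leq N+2R\sqrt N+R^2,\qquad R=C\sqrt{D\min(D',Y)}/\eta.
\]

Each $x$ occurs in at least one pair of $\supp w$. If it occurs in exactly one, then $p_yw_{x,y}=1$ for that pair. By the last constraint, all such $x$ together contribute at most $\bar aN$ transcripts. The other $x$ occur in at most $2(2R\sqrt N+R^2)\leq N/4+18R^2$ pairs altogether, and each pair contributes at most $a$ transcripts.
\end{proof}

The next lemma is the analogue for orthonormal bases of \cite[Theorem 4.3]{AL}, and uses the same net argument.

\begin{lemma}\label{lem:bases}
For $0<\eta\leq1$, the POVM $\rU_q$ is $\eta$-close to a mixture of at most $Cq\eta^{-2}\log(2/\eta)$ measurements in orthonormal bases.
\end{lemma}

\begin{proof}
For a unitary matrix $U$ with columns $u_i$, put $f_\Delta(U)=\sum_i|\langle u_i,\Delta u_i\rangle|$. Its Haar average is $\|\Delta\|_{\rU_q}$, and
\[
|f_\Delta(U)-f_\Delta(U')|\leq\sum_i\|u_i-u_i'\|\big(\|\Delta u_i\|+\|\Delta u_i'\|\big)\leq2\|\Delta\|_2\|U-U'\|_2.
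\]
Consider $Y$ independent Haar unitaries. A function of them which is $L$-Lipschitz, for the $\ell_2$-sum of the Hilbert--Schmidt metrics, deviates from its mean by more than $t$ with probability at most $2\exp(-cqt^2/L^2)$ \cite[Corollary 17]{MM}. Moreover $\|\Delta\|_2\leq\sqrt{18}\,\|\Delta\|_{\rU_q}$ \cite{LW}. So, for $\|\Delta\|_{\rU_q}=1$, the empirical mean of $f_\Delta$ lies in $[1-t,1+t]$ except with probability $2\exp(-cqYt^2)$.

The unit sphere of $\|\cdot\|_{\rU_q}$ has a $t$-net of cardinality at most $(3/t)^{q^2}$. Take $t=\eta/10$ and $Y$ as in the statement. With positive probability the estimate holds on the whole net. The empirical mean is a seminorm in $\Delta$, so it then lies in $[1-3t,1+3t]$ on the whole sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
For party $j$ put $i=k+1-j$ and $\eta_i=\e/(4i^2)$. Apply Lemma \ref{lem:bases} and then Lemma \ref{lem:mixture}, both with error $\eta_i$, and with $a=\bar a=d_j$. The total error is at most $2\sum\eta_i\leq\e$. Since $d_j\geq2$, the ratios $T_j=N_j/(d_1\cdots d_j)^2$ satisfy
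\[
T_j\leq\tfrac58\,T_{j-1}+C\eta_i^{-4}\log(2/\eta_i).
\]
Therefore $T_k\leq1+C\sum_{i\geq1}(5/8)^{i-1}\eta_i^{-4}\log(2/\eta_i)\leq C\e^{-4}\log(2/\e)$.
\end{proof}

For Pauli measurements, Lemma \ref{lem:bases} is not needed and $Y=3$, which gives $T_k\leq C/\e^2$.

\section{Proof of Theorem \ref{th:power}}\label{sec:proof-power}

Write $\mu=\mu_\rM$ and $V=V_\rM$. We may assume $s(\rM)>n$, which forces $n\geq2$. We would like to use Lemma \ref{lem:mixture}, but $\rM$ need not be a mixture of POVMs with fewer than $n$ outcomes on average. We show that long blocks $\rM^{\otimes b}$ can nevertheless be made economical, because most of their transcripts carry a negligible part of the norm.

The starting point is that a POVM is an average of POVMs with few outcomes \cite{CDS}. We need this decomposition to be non-degenerate.

\begin{lemma}\label{lem:decomposition}
There is a random probability measure $\alpha$ on $\supp\mu$, with barycenter $\Id/q$ and at most $n$ atoms, such that $\E\alpha=\mu$ and at least one of the following holds.
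\begin{enumerate}
\item[(a)] With positive probability, $\alpha$ has fewer than $n$ atoms.
\item[(b)] If $\rho$ is drawn from $\alpha$, the mass $\alpha(\{\rho\})$ is not almost surely a function of $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability measures on $\supp\mu$ with barycenter $\Id/q$ and at most $n$ atoms form a weakly compact set. By (F3), the approximations in (F1) are mixtures of such measures. A weak limit of the mixing laws gives a random element $\alpha'$ of this set whose average has the same norm as $\rM$. By uniqueness, $\E\alpha'=\mu$.

Let $\alpha''$ be an independent copy of $\alpha'$, and $\beta=(\alpha'+\alpha'')/2$. The measure $\beta$ lies in the relative interior of the polytope $\mathcal P(\supp\beta)$. So it is the barycenter of a distribution which charges every vertex. We take the one of maximal entropy, which depends measurably on $\beta$, and draw $\alpha$ from it.

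Suppose that (a) and (b) both fail. Then there is a fixed function $\tau$ such that, almost surely, every vertex has exactly $n$ atoms and gives mass $\tau(\rho)$ to each of its atoms $\rho$. The states involved in an edge of the polytope have a one-dimensional space of linear relations, so there are at most $n+1$ of them. The two ends of an edge therefore share at least $n-1$ atoms, with equal masses. They also have the same barycenter, so they coincide. Thus the polytope has no edge, and is a single point. Consequently $\alpha'=\alpha''$ almost surely, and $\mu$ is a measure with at most $n$ atoms. This contradicts $s(\rM)>n$.
\end{proof}

\begin{lemma}\label{lem:block}
For $0<\eta\leq1$ and $b\geq C_\rM\log(2/\eta)$, the POVM $\rM^{\otimes b}$ is $\eta$-close to a mixture of one-way protocols with elements in $V^{\otimes b}$, which have at most $n^b$ transcripts each and at most $n^b/4$ on average.
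\end{lemma}

\begin{proof}
Draw $\alpha$ as in Lemma \ref{lem:decomposition}, and then $\rho$ from $\alpha$. Put $t=\alpha(\{\rho\})$ and $\tau(\rho)=\E[t\mid\rho]$. Give the outcome $\rho$ of $\alpha$ the score
\[
\sigma(\alpha,\rho)=\tau(\rho)-\alpha(\{\rho\})\in[-1,1].
\]
The score has conditional mean zero given $\rho$. To count outcomes, rather than weigh them by their probabilities, consider
\[
\psi(\lambda)=\E\sum_{\rho\in\supp\alpha}e^{-\lambda\sigma(\alpha,\rho)}.
\]
We have $\psi(0)\leq n$, strictly in case (a). Also $-\psi'(0)=\E[\tau(\rho)/t]-1\geq0$ by the conditional Jensen inequality, strictly in case (b). So we can fix $\lambda,\delta>0$ and $\kappa\geq\max(1,\psi(\lambda))$ such that $e^{\lambda\delta}\kappa<n$.

Take independent copies $\alpha_1,\dots,\alpha_b$ of $\alpha$, and associate with them the following protocol. Party $j$ performs the POVM with measure $\alpha_j$. However, once the sum of the scores obtained has exceeded $\delta b$, all later parties perform $(\Id)$. There are at most $n^b$ transcripts. Each is determined by a list of $j<b$ outcomes with total score at most $\delta b$, followed by one more outcome. The expected number of transcripts is therefore at most
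\[
n\sum_{j=0}^{b-1}e^{\lambda\delta b}\psi(\lambda)^j\leq nb\,(e^{\lambda\delta}\kappa)^b,
\]
which is less than $n^b/5$ for large $b$.

The protocol is a coarse-graining of the product of the $\alpha_j$. So its expected norm at $\Delta$ is at most $\|\Delta\|_{\rM^{\otimes b}}$. Conversely, let $(\alpha_j,\rho_j)$ be independent copies of $(\alpha,\rho)$, and let $G$ be the event that no partial sum of their scores exceeds $\delta b$. The expected norm is at least
\[
q^b\,\E\big[1_G\,|\tr(\Delta\,\rho_1\otimes\cdots\otimes\rho_b)|\big].
\]
Given $\rho_1,\dots,\rho_b$, the scores are independent, centered and bounded by $1$. By Hoeffding's maximal inequality, $G$ has conditional probability at least $1-e^{-\delta^2b/2}$. Hence the expected norm is at least $(1-e^{-\delta^2b/2})\|\Delta\|_{\rM^{\otimes b}}$.

Finally, take the uniform mixture of many independent samples of the protocol. By the law of large numbers, its average number of transcripts converges to the expectation. So does its norm, uniformly on the unit sphere of $V^{\otimes b}$. A large enough sample has the stated properties.
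\end{proof}

To prove the theorem, put $\eta_i=\e/(8i^2)$ and $b_i=\lceil C_\rM\log(2/\eta_i)\rceil$. Starting from the last party, form as many consecutive blocks of lengths $b_1,b_2,\dots,b_I$ as possible. Fewer than $b_{I+1}$ parties remain at the beginning, and we treat them by Theorem \ref{th:product} with error $\e/2$. We then append the blocks $I,I-1,\dots,1$, using Lemmas \ref{lem:block} and \ref{lem:mixture} with error $\eta_i$ for block $i$. The total error is at most $\e/2+2\sum\eta_i\leq\e$.

Let $T$ be the number of transcripts divided by $n^j$, where $j$ is the number of parties treated so far. Appending block $i$ changes $T$ into at most $T/2+Cn^{b_i}/\eta_i^2$. At the end,
\[
T\leq C\,2^{-I}\,\frac{b_{I+1}^4}{\e^2}+C\sum_{i\geq1}2^{-i}\,\frac{n^{b_i}}{\eta_i^2}.
\]
Since $n^{b_i}$ is bounded by a polynomial in $i/\e$ depending only on $\rM$, this is at most $(2/\e)^{C_\rM}$. \qed

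\section{Proof of Theorem \ref{th:lower} and Proposition \ref{prop:linear}}\label{sec:proof-lower}

\subsection{Product POVMs}

By compactness and the uniqueness of $\mu_\rM$, there is $\eta>0$ such that no POVM $\rA$ with $s(\rA)<s_0$ is $\eta$-close to $\rM$. For each such factor $\rA$ of $\rP$, choose $\Delta$ with either $\|\Delta\|_\rA>e^\eta\|\Delta\|_\rM$ or $\|\Delta\|_\rA<e^{-\eta}\|\Delta\|_\rM$. Take the tensor product of the operators of one of these two kinds, with $\Id$ on the other parties. Both norms are multiplicative on it, so there are at most $\e/\eta$ factors of each kind. As $s(\cdot)$ is multiplicative, (i) follows.

\subsection{Lewis' position}

Let $V=V_\rM$ and $\nu=q\mu_\rM$. By Lewis' lemma \cite{Lewis}, $V$ carries an inner product, with norm $|\cdot|$, for which
\begin{equation}\label{eq:lewis}
\int\frac{\langle u,y\rangle^2}{|u|}\,\mathrm d\nu(u)=\frac{|y|^2}{n}\quad(y\in V),\qquad\text{and hence}\qquad\int|u|\,\mathrm d\nu(u)=1.
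\end{equation}
From now on, support functions refer to this inner product and its tensor powers. The image $\nu_k$ of $\nu^{\otimes k}$ in $V^{\otimes k}$ satisfies \eqref{eq:lewis} with $n^k$ in place of $n$. By the Cauchy--Schwarz inequality, every orthogonal projection $\Pi$ on $V^{\otimes k}$ obeys
\begin{equation}\label{eq:projection}
\int|\Pi u|\,\mathrm d\nu_k(u)\leq\sqrt{\rank\Pi/n^k}.
\end{equation}
The case $k=1$, $\rank\Pi=1$ shows that $K_\rM$ lies in the ball of radius $n^{-1/2}$. In particular $|\Id|^2\leq1/n$.

Call a seminorm a \emph{test} if it has the form $\theta(u)=\E|\langle u,Y\rangle|$ for an integrable random vector $Y$. Convex combinations of tests are tests, and so are the seminorms $|\Pi u|$, with $Y$ Gaussian. If $\rP=(P_x)$ is $\e$-close to $\rM^{\otimes k}$, averaging the support functions at $Y$ gives
\begin{equation}\label{eq:test}
e^{-\e}\int\theta\,\mathrm d\nu_k\leq\sum_x\theta(P_x)\leq e^{\e}\int\theta\,\mathrm d\nu_k.
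\end{equation}

Let $\Theta$ be the compact family of tests on $V$ of the form
\[
\theta(u)=(1-\eta)|u|+\eta|\langle u,y\rangle|,\qquad0\leq\eta\leq\tfrac12,\quad h_{K_\rM}(y)=1.
\]
They satisfy $\int\theta\,\mathrm d\nu=1$, and $\log\theta$ is uniformly bounded on the unit sphere.

Let $\rA=(A_a)$ be a POVM with at most $n$ elements, all in $V$. Put
\[
\omega=\sum_a|A_a|,\qquad\pi_a=\frac{|A_a|}{\omega},\qquad\hat A_a=\frac{A_a}{|A_a|},\qquad
g=\max_{\theta\in\Theta}\sum_a\pi_a\log\theta(\hat A_a)\geq0.
\]
Let $H$ be the Shannon entropy of $\pi$. Let $S$ be the von Neumann entropy of the operator $\varrho=\sum_a\pi_a\langle\cdot,\hat A_a\rangle\hat A_a$ on $V$. We have $S\leq H$, with equality exactly when the $A_a$ are orthogonal. Indeed, $\varrho$ has the same nonzero spectrum as the Gram matrix of the vectors $\sqrt{\pi_a}\hat A_a$, whose diagonal is $\pi$.

\begin{lemma}\label{lem:one-site}
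If $s(\rM)>n$, there are $\lambda,c_0>0$, depending only on $\rM$, such that every such $\rA$ satisfies
\[
H+g+\lambda(H-S)-3\log\omega\geq\log n+c_0.
\]
\end{lemma}

\begin{proof}
If we allow zero elements, these POVMs form a compact set on which $\log\omega$, $H$, $S$ and $g$ are continuous. So it suffices to show that $F=H+g-3\log\omega-\log n$ is positive wherever $H=S$.

There the $A_a$ are orthogonal, and $\sum\pi_a^2=|\Id|^2/\omega^2\leq1/(n\omega^2)$. Hence
\[
\log n\geq H\geq-\log\sum\pi_a^2\geq\log n+2\log\omega.
\]
It follows that $\omega\leq1$ and $F\geq g-\log\omega\geq0$. If $F=0$, then $\omega=1$ and $g=0$. Differentiating at $\eta=0$ in the definition of $g$, we get $h_{K_\rA}(y)\leq1$ whenever $h_{K_\rM}(y)=1$. So $K_\rA\subset K_\rM$. Since $\omega=\int|u|\,\mathrm d\nu$, the two support functions have the same Gaussian average, and therefore $K_\rA=K_\rM$. By uniqueness of $\mu_\rM$ this gives $s(\rM)\leq n$, a contradiction.
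\end{proof}

\subsection{Mixtures of products}

We now prove (ii). Let $\rP$ be the mixture, with probabilities $p_t$, of the POVMs $\rA^t_1\otimes\cdots\otimes\rA^t_k$. Put $N=s(\rP)$ and $\Lambda=e^\e$. The norm of $\rP$ vanishes on $\Id\otimes\cdots\otimes\Delta\otimes\cdots\otimes\Id$ whenever $\|\Delta\|_\rM=0$, so all the local elements lie in $V$. By (F3) we may assume, without changing $\mu_\rP$, that each $\rA^t_j$ has linearly independent elements.

Let $H_t,S_t,g_t$ be the sums over $j$ of the quantities $H,S,g$ attached to $\rA^t_j$. Let $\omega_t$ be the product of the $\omega$, and $\varrho_t$ the tensor product of the $\varrho$. Choose for each $j$ a test attaining $g$. The tensor product of the corresponding independent random vectors defines a test $\theta_t$ on $V^{\otimes k}$. It is multiplicative on product vectors, and $\int\theta_t\,\mathrm d\nu_k=1$.

By \eqref{eq:test}, $\Omega=\sum p_t\omega_t\geq1/\Lambda$. Draw $t$ with probability $p_t\omega_t/\Omega$. Then draw independently one element of each $\rA^t_j$ according to its distribution $\pi$, and let $X$ be the tensor product of the resulting unit vectors. The vector $X$ takes $N$ values, and for fixed $t$ it determines the elements drawn. For every test, \eqref{eq:test} gives
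\begin{equation}\label{eq:X}
\E\theta(X)\leq\Lambda^2\int\theta\,\mathrm d\nu_k.
\end{equation}

Put $\delta=c_0/(4\lambda+4)$. We use typical subspaces as in quantum source coding \cite{Schumacher}. Let $\Pi_t$ be the spectral projection of $\varrho_t$ for the eigenvalues at least $e^{-S_t-\delta k}$, so that $\rank\Pi_t\leq e^{S_t+\delta k}$. Let $G_t$ be the set of vectors $u$ with
\[
0<\P(X=u\mid t)\leq e^{-H_t+\delta k},\qquad\theta_t(u)\geq e^{g_t-\delta k},\qquad|\Pi_tu|\geq\tfrac12.
\]
We claim that $\P(X\in G_t\mid t)\geq0.9$ for every $t$, once $k$ exceeds a constant depending only on $\rM$. After taking logarithms, the first two conditions concern sums of $k$ independent variables. Their variances are bounded in terms of $\rM$, because $\sum\pi_a\log^2\pi_a\leq n$ and $\log\theta$ is bounded. So Chebyshev's inequality applies. Applied to the eigenvalues of $\varrho_t$, it also shows that $\E[|\Pi_tX|^2\mid t]=\tr(\Pi_t\varrho_t)$ tends to $1$, uniformly in $t$. This proves the claim. Smaller values of $k$ are covered by decreasing $c_\rM$.

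Call $t$ \emph{redundant} if $H_t-S_t\geq4\delta k$. We distinguish two cases.

\smallskip
\emph{Case 1: $t$ is redundant with probability at least $1/2$.} Start from $\mathcal U=\emptyset$. While some redundant $t$ satisfies $\P(X\in G_t\setminus\mathcal U\mid t)\geq0.4$, select it and add $G_t$ to $\mathcal U$. Such a step adds at least $0.4\,e^{H_t-\delta k}$ new values of $X$. So the projection $\Pi$ onto the span of the ranges of the selected $\Pi_t$ has
\[
\rank\Pi\leq\sum_{t\text{ selected}}e^{H_t-3\delta k}\leq2.5\,Ne^{-2\delta k}.
\]
When the procedure stops, $\P(X\in\mathcal U\mid t)\geq1/2$ for every redundant $t$. Also $|\Pi u|\geq1/2$ on $\mathcal U$, so $\E|\Pi X|\geq1/8$. By \eqref{eq:projection} and \eqref{eq:X}, $\rank\Pi\geq n^k/(64\Lambda^4)$. Hence $N\geq c\Lambda^{-4}n^ke^{2\delta k}$.

\smallskip
\emph{Case 2: $t$ is redundant with probability less than $1/2$.} Call a value $u$ light if $\P(X=u)<1/(16N)$. Light values have total probability at most $1/16$. So the event $\P(X\text{ is light}\mid t)>1/2$ has probability at most $1/8$. The event $\omega_t<1/(8\Lambda)$ has probability at most $1/(8\Lambda\Omega)\leq1/8$. Fix a non-redundant $t$ outside both events. Then $G_t$ contains at least $0.4\,e^{H_t-\delta k}$ values which are not light, and \eqref{eq:X} gives
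\[
\Lambda^2\geq\E\theta_t(X)\geq\frac{e^{H_t+g_t-2\delta k}}{40N}.
\]
Summing Lemma \ref{lem:one-site} over the parties,
\[
H_t+g_t\geq k\log n+c_0k-4\lambda\delta k-3\log(8\Lambda)=k\log n+4\delta k-3\log(8\Lambda).
\]
Hence $N\geq c\Lambda^{-5}n^ke^{2\delta k}$.

\smallskip
In both cases (ii) holds with $\gamma=ne^{2\delta}$. \qed

\subsection{Proof of Proposition \ref{prop:linear}}

On the Bloch sphere, put mass $1/4$ at the north pole and mass $3/20$ at each vertex of a regular pentagon at height $-1/3$. This measure has mean zero, and its covariance matrix is one third of the identity. So it defines a POVM $\rM$ with $n=4$, and \eqref{eq:lewis} holds for the norm
\[
|x_0\Id+x_1\sigma_1+x_2\sigma_2+x_3\sigma_3|^2=\tfrac14\big(x_0^2+3x_1^2+3x_2^2+3x_3^2\big),
\]
where the $\sigma_i$ are the Pauli matrices. In this norm, a positive operator $A$ of rank one has $|A|=\tr A/2$.

Any POVM supported on these six states gives mass $1/4$ to the pole and uses at least three vertices of the pentagon. If it uses exactly three, their masses are determined, and they are not all equal because the triangle is not equilateral. Thus it has either four outcomes, whose masses have entropy at most some $h<\log4$, or five or six outcomes.

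Consider a protocol as in the statement. Merging the transcripts with the same sequence of states gives another one-way protocol, so we may assume that no local POVM repeats a state. Let $N_j$ be the number of transcripts of the first $j$ parties, and let $p$ be their distribution on the maximally mixed input, so that $p(x)=|P_x|$. Evaluating the norms on $\Delta\otimes\Id$ shows that this truncated protocol is $1$-close to $\rM^{\otimes j}$. For a set $\mathcal S$ of its transcripts, apply \eqref{eq:projection} and \eqref{eq:test} to the span of the $P_x$ with $x\in\mathcal S$. This gives
\begin{equation}\label{eq:small-sets}
p(\mathcal S)\leq e\sqrt{\card\mathcal S/4^j}.
\end{equation}
In particular $p\{x:4^kp(x)\geq r\}\leq e^2/r$ for $j=k$ and all $r>0$. So the full transcript has entropy at least $k\log4-3$.

Let $\beta_j$ be the probability that party $j$ uses more than four outcomes. By the chain rule, the same entropy is at most $kh+(\log6)\sum\beta_j$. Hence $\sum\beta_j\geq ck$ for large $k$. By \eqref{eq:small-sets} again, $N_j\geq4N_{j-1}+e^{-2}\beta_j^2\,4^{j-1}$. Therefore $N_k/4^k\geq c\sum\beta_j^2\geq ck$. For small $k$, the bound $N_k\geq4^k$ suffices. \qed

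\end{document}
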